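# The number of scalar products needed by Quasi-Newton preconditioners for SPD linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many scalar products are needed to exploit an L-SR1 or L-BFGS preconditioner with $m$ stored pairs. We work in exact arithmetic with known spectral bounds, and denote by $N$ the number of Conjugate Gradient iterations prescribed by the classical estimate. The compact formulas use about $mN$ or $2mN$ scalar products. We show that $5m\min\{m,N\}$ suffice, with at most $5N$ products by the Jacobian. For a condition number bound of at least 500 and a tolerance of at most $1/4$, this order is optimal among deterministic methods built from vector operations, whatever bound is placed on their number of Jacobian products. For each $m$ and sufficiently small tolerances, the minimum over these methods is exactly $m(m+3)/2$. The main tool is a lower bound for solving an SPD system from arbitrary adaptive linear measurements of its matrix.

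## 1. Introduction

This work concerns the cost of using a limited memory Quasi-Newton preconditioner inside the Inexact Newton method. Each Newton step for $F(x)=0$ calls for an approximate solution of
$$Jx=b,\tag{1.1}$$
where the Jacobian $J\in\mathbb R^{n\times n}$ is taken to be symmetric positive definite (SPD). The Preconditioned Conjugate Gradient (PCG) method for (1.1) can be accelerated by correcting an initial preconditioner $P_0$ with $m$ secant pairs, see e.g. [1, 12].

Bergamaschi, Marín and Martínez [1] point out that the scalar products required by this correction can become a bottleneck. In their three-dimensional test, L-BFGS with two or more pairs saves iterations but takes longer than no update at all. They use the compact formulas of [4] to group the scalar products, and they propose the SR1 update of a scaled $P_0$, which needs $m$ of them per application instead of $2m$. A solve with $N$ iterations still takes order $mN$ scalar products.

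We will show how far this saving can be pushed. In the model of Section 2, and for $\kappa\ge500$ and $\varepsilon\le1/4$, the optimal worst-case number of scalar products has order
$$m\min\{m,N\},\qquad N\approx\tfrac12\sqrt\kappa\,\log(2/\varepsilon),$$
where $\kappa$ bounds the preconditioned condition number and $\varepsilon$ is the tolerance. Thus the compact formulas have optimal order when $N=O(m)$. For longer solves the number of scalar products need not grow with $N$, but it must grow quadratically with $m$.

Polynomial preconditioning is the usual way to save scalar products [2, 7]. A polynomial in the updated matrix, however, applies the correction at every step. Less frequent projections over approximate eigenvectors were tested in [13], but secant vectors need not resemble eigenvectors. Our upper bound borrows the idea of smoothing the coarse vectors from the two-level methods of Vaněk, Brezina and Tezaur [18, 19]. What we add is a choice of polynomials that preserves the PCG error bound exactly.

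The lower bounds are the main contribution. The optimality of Conjugate Gradients in terms of matrix–vector products goes back to Nemirovsky and Yudin [14], and has been extended to randomized algorithms in [3, 6, 17]. Those results do not count scalar products. We are led instead to a model in which each query returns one linear function of an $m\times m$ matrix, which includes the vector–matrix–vector queries of [15]. Quadratic lower bounds are known for exact solution over finite fields [5], and for exact computation in a two-processor setting [10]. We know of no earlier bound in this model with the correct dependence on the condition number and the tolerance, nor of an exact count.

Section 2 defines the cost model and states the result. Section 3 develops the smoothed preconditioner and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 contains the conclusions.

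## 2. Cost of a limited memory preconditioner

Let $S=[s_1,\dots,s_m]$ and $Y=[y_1,\dots,y_m]$ hold the stored pairs. The compact L-SR1 preconditioner is
$$P=P_0+QM^{-1}Q^T,\qquad Q=S-P_0Y,\tag{2.1}$$
where $M$ is the symmetric matrix with the same upper triangle as $Q^TY$. The L-BFGS preconditioner is obtained from $P_0$ by the updates
$$P\leftarrow V_i^TPV_i+\frac{s_is_i^T}{s_i^Ty_i},\qquad V_i=I-\frac{y_is_i^T}{s_i^Ty_i},\qquad i=1,\dots,m.\tag{2.2}$$
All results hold for each of the two formulas separately.

**Standard Assumptions.**

1. $J$ and $P_0$ are SPD, and $P$ is well defined.
2. The eigenvalues of $PJ$ lie in a known interval $[\alpha,\beta]$, with $0<\alpha<\beta$.
3. $\lambda_{\max}(P_0J)\le\beta$.

For SR1 updates with positive denominators, the third assumption follows from the second. It also holds when $\beta\ge1$ and $P_0$ is scaled so that $\lambda_{\max}(P_0J)<1$, as proposed in [1]. We assume no relation between $Y$ and $JS$, so the Jacobian may have changed since the pairs were stored.

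**Notation.** We write $\|u\|_J^2=u^TJu$ and $x_*=J^{-1}b$, and denote by $T_d$ the Chebyshev polynomial of degree $d$. For $0<\varepsilon<1$ we set
$$\kappa=\frac\beta\alpha,\qquad t=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad N=\min\{k\in\mathbb N:\cosh(kt)\ge1/\varepsilon\}.$$
By the classical estimate, $k$ PCG iterations multiply the error norm by at most $1/\cosh(kt)$. Hence $N$ iterations from zero give a vector $\hat x$ with
$$\|\hat x-x_*\|_J\le\varepsilon\|x_*\|_J.\tag{2.3}$$

A *vector method* is a deterministic procedure in exact arithmetic of the following kind.

- It receives $m,\alpha,\beta,\varepsilon$ and all scalar products between columns of $S$, $Y$ and $P_0Y$. The small matrices of the compact formulas are therefore free.
- It initially holds $b$ and the columns of $S$, $Y$ and $P_0Y$.
- It may form linear combinations of the vectors it holds, multiply them by $J$ or $P_0$, and evaluate scalar products between them. It has no other access to the problem. Any computation on scalars is allowed.
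- Under the Standard Assumptions it returns one of its vectors $\hat x$ satisfying (2.3), after a number of products by $J$ bounded by some function of $m,\alpha,\beta,\varepsilon$.

The last bound may be arbitrarily large. It only excludes running times that depend on $n$ or on the condition number of $P_0J$, such as that of a Chebyshev iteration which ignores the update.

Let $\nu(m,\kappa,\varepsilon)$ be the least worst-case number of scalar products of a vector method on problems with $\beta/\alpha=\kappa$.

**Theorem 2.1.** *Let $m\ge1$, $\kappa>1$ and $0<\varepsilon<1$.*

*(a) There is a vector method that uses at most $5N$ products by $J$, at most $5N$ applications of $P_0$, and at most $5m\min\{m,N\}$ scalar products.*

*(b) There is an absolute constant $c_0>0$ such that, for $\kappa\ge500$ and $\varepsilon\le1/4$,*
$$\nu(m,\kappa,\varepsilon)\ge c_0\,m\min\{m,N\}.$$

*(c) One always has $\nu(m,\kappa,\varepsilon)\le m(m+3)/2$. For each $m$ there is $\varepsilon_m>0$ such that equality holds for $\kappa\ge500$ and $\varepsilon\le\varepsilon_m$.*

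## 3. The smoothed update as a preconditioner

Set $W_0=Q$ for L-SR1 and $W_0=S$ for L-BFGS. We need only one property of $P$.

**Lemma 3.1.** *If $W_0^Tu=0$, then $u^T(P_0-\alpha J^{-1})u\ge0$.*

*Proof.* For such $u$ we have $u^TPu=u^TP_0u$. This is clear from (2.1), and in (2.2) it follows from $V_iu=u$. The second Standard Assumption gives $P\succeq\alpha J^{-1}$. ∎

Fix an odd integer $d\ge1$ and put
$$\xi(\lambda)=\frac{\beta+\alpha-2\lambda}{\beta-\alpha},\qquad \Theta=T_d(\xi(0))=\cosh(dt).$$
Let $\chi$ be the Chebyshev polynomial of the fourth kind of degree $(d-1)/2$, a family used for multigrid smoothing in [8]. It is defined by $\chi(\cos\phi)=\sin(d\phi/2)/\sin(\phi/2)$, so that
$$1-T_d(\xi)=(1-\xi)\chi(\xi)^2.\tag{3.1}$$
Define polynomials $\varphi,\psi$ by $1-\lambda\varphi(\lambda)=T_d(\xi(\lambda))/\Theta$ and $\psi(\lambda)=\chi(\xi(\lambda))$, and let
$$C=\varphi(P_0J)P_0,\qquad W=\psi(P_0J)W_0,\qquad P_W=W(W^TJW)^{+}W^T,$$
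where $^+$ denotes the pseudoinverse. The new preconditioner is the block BFGS, or balancing [11], update of $C$:
$$P^{(d)}=(I-P_WJ)\,C\,(I-JP_W)+P_W.$$

### 3.1. Effects of the smoothing on the eigenvalues

The next theorem shows that one iteration with $P^{(d)}$ is worth $d$ iterations with $P$ in the classical estimate.

**Theorem 3.2.** *The eigenvalues of $P^{(d)}J$ lie in $[1-\Theta^{-1},1+\Theta^{-1}]$. Consequently, $k$ PCG iterations with $P^{(d)}$ multiply the error norm by at most $1/\cosh(kdt)$.*

*Proof.* By (3.1),
$$\varphi(\lambda)-\frac{1-\Theta^{-1}}{\lambda}=\frac{2}{(\beta-\alpha)\Theta}\,\psi(\lambda)^2\Big(1-\frac\alpha\lambda\Big).$$
Substitute $P_0^{1/2}JP_0^{1/2}$ for $\lambda$ and multiply by $P_0^{1/2}$ on both sides. This gives
$$C-(1-\Theta^{-1})J^{-1}=\frac{2}{(\beta-\alpha)\Theta}\,\psi(P_0J)\,(P_0-\alpha J^{-1})\,\psi(P_0J)^T.$$
By Lemma 3.1, the quadratic form of the right-hand side is nonnegative on $\ker W^T$.

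Let $\hat C=J^{1/2}CJ^{1/2}$, and let $\Pi=J^{1/2}P_WJ^{1/2}$ be the orthogonal projector onto the range of $J^{1/2}W$. We have shown that
$$u^T\hat Cu\ge(1-\Theta^{-1})\|u\|^2\qquad\text{if }\Pi u=0.\tag{3.2}$$
Moreover, $-1\le T_d(\xi(\lambda))\le\Theta$ on $[0,\beta]$, so the third Standard Assumption gives
$$0\preceq\hat C\preceq(1+\Theta^{-1})I.\tag{3.3}$$
The first claim now follows from $J^{1/2}P^{(d)}J^{1/2}=(I-\Pi)\hat C(I-\Pi)+\Pi$. The classical bound for this interval is $1/T_k(\Theta)=1/\cosh(kdt)$. ∎

### 3.2. Computation of $\hat r=P^{(d)}r$

Before the iteration we form $W$, $JW$ and $W^TJW$. As in deflated Conjugate Gradients [16], we start from $P_Wb$, whose error norm is at most $\|x_*\|_J$. The first residual is orthogonal to $W$. For such a residual, $P^{(d)}r=(I-P_WJ)Cr$ is $J$-orthogonal to $W$, so by induction all residuals are orthogonal to $W$.

> **Algorithm 1.** Computation of $\hat r=P^{(d)}r$ when $W^Tr=0$
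>
> 1. $\hat r=\varphi(P_0J)P_0r$, by the Chebyshev recurrence;
> 2. $w=(JW)^T\hat r$;
> 3. $\hat r=\hat r-W(W^TJW)^+w$.

With $k=\lceil N/d\rceil$ iterations, (2.3) is reached using at most
$$kd+\frac{m(d+1)}2\ \text{ products by }J,\qquad \frac{m(m+3)}2+(m+2)k\ \text{ scalar products}.\tag{3.4}$$
Both counts include the setup, and the first also bounds the applications of $P_0$. The matrices $W$ and $JW$ occupy $2m$ vectors. Table 1 gives an example.

**Table 1.** Operation counts that guarantee the same error bound, for $m=4$ and $N=600$.

| preconditioner | products by $J$ | scalar products |
|---|---|---|
| compact L-BFGS | 600 | 6000 |
| compact L-SR1 | 600 | 3600 |
| $P^{(15)}$ | 632 | 254 |
| $P^{(75)}$ | 752 | 62 |

*Proof of Theorem 2.1(a).* If $N\le m$, PCG with the compact formula uses at most $(2m+2)N\le4mN$ scalar products. If $N>m$, let $d$ be the least odd integer not below $N/m$. Then $k\le m$ and $md\le N+2m\le3N$. The counts in (3.4) are at most $5N$ and $(3m^2+7m)/2\le5m^2$. ∎

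*Proof of the upper bound in Theorem 2.1(c).* Take $\hat x=Cb+P_W(b-JCb)$, which costs $m(m+1)/2+m$ scalar products. With $R=I-\hat C$,
$$J^{1/2}(x_*-\hat x)=(I-\Pi)RJ^{1/2}x_*.$$
By (3.3), $R^2\preceq(1-\Theta^{-1})R+\Theta^{-1}I$. Together with (3.2), this gives $\|Ru\|^2\le2\|u\|^2/\Theta$ whenever $\Pi u=0$. Hence $\|(I-\Pi)R\|^2\le2/\Theta$, and any odd $d$ with $\cosh(dt)\ge2/\varepsilon^2$ will do. ∎

## 4. Lower bounds on the number of scalar products

We first reduce the question to one about a system $Gc=h$ of order $m$, with $G$ symmetric. A *measurement* is a real linear function of $(G,h)$. A *measurement algorithm* deterministically chooses each measurement from the previous answers, and finally returns a vector $c\in\mathbb R^m$. We regard it as defined for all sequences of answers, extending it arbitrarily where needed. Let
$$\mathcal D_\mu=\{(G,h):\ \mu I\preceq G\preceq I,\ \|h\|\le1\}.$$

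### 4.1. Reduction to a system of order $m$

**Lemma 4.1.** *Let $68/\kappa\le\mu<1$. There is an algorithm with at most $\nu(m,\kappa,\varepsilon)$ measurements such that, on all of $\mathcal D_\mu$,*
$$\|c-G^{-1}h\|_G\le\varepsilon\,(1+\|G^{-1}h\|_G).\tag{4.1}$$

*Proof.* Take an optimal vector method with $\alpha=1/\kappa$ and $\beta=1$, and let $D$ bound its number of products by $J$. We encode $(G,h)$ in a problem on which every scalar product is an affine function of $(G,h)$.

*The problem.* Put $L=2D+3$. Choose distinct $\theta_1,\dots,\theta_L\in[\frac14,\frac34]$ with $(\theta_1,\theta_2,\theta_3)=(\frac14,\frac12,\frac34)$. Let $(\zeta_1,\zeta_2,\zeta_3)=(10,-16,6)$ and $\zeta_i=0$ for $i>3$. Then
$$\sum\zeta_i=0,\qquad\sum\theta_i\zeta_i=-1,\qquad\sum\theta_i^2\zeta_i=0.\tag{4.2}$$
Choose $\omega_i>0$ with $\omega_2>1$ and $\sum\theta_i\omega_i=1$. Below, $\tau>0$ is small and the $O(\cdot)$ terms are uniform on $\mathcal D_\mu$ as $\tau\to0$. Define
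$$B_0=\tfrac14\begin{bmatrix}\tau^{-1/2}I&\tau^{1/2}h\end{bmatrix},\qquad \Omega_i^0=\begin{bmatrix}\omega_iI+\zeta_iG/16&0\\0&\sqrt\tau\end{bmatrix}.$$
The leading blocks of the $\Omega_i^0$ are uniformly positive definite. We have $B_0^T(\tau G)^jB_0=\Phi_j+O(\tau)$, where
$$\Phi_0=\frac1{16}\begin{bmatrix}\tau^{-1}I&h\\h^T&0\end{bmatrix},\qquad\Phi_1=\frac1{16}\begin{bmatrix}G&0\\0&0\end{bmatrix},\qquad\Phi_j=0\quad(j\ge2).$$
Solving a Vandermonde system entry by entry gives symmetric matrices $\Omega_i=\Omega_i^0+O(\tau)$ such that
$$B_0^T(\tau G)^jB_0+\sum_i\theta_i^j\Omega_i=\Phi_j+\sum_i\theta_i^j\Omega_i^0,\qquad0\le j\le2D+2.\tag{4.3}$$
For small $\tau$ we have $\Omega_i\succeq\frac12\Omega_i^0\succ0$. Set $P_0=I$ and
$$J=\operatorname{diag}(\tau G,\theta_1I_{m+1},\dots,\theta_LI_{m+1}),\qquad \begin{bmatrix}S&b\end{bmatrix}=B=\begin{bmatrix}B_0\\\Omega_1^{1/2}\\\vdots\\\Omega_L^{1/2}\end{bmatrix},\qquad Y=JS.$$
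The left-hand side of (4.3) is $B^TJ^jB$, and the right-hand side is a known affine function of $(G,h)$. By (4.2), $S^TY=I$, while $S^TS$ and $Y^TY$ do not depend on $(G,h)$.

*The Standard Assumptions hold.* For small $\tau$, $J\preceq\frac34I$. The matrix $U=J^{1/2}S$ has orthonormal columns, and its first block is $\frac14G^{1/2}$. For L-BFGS and L-SR1 respectively, $\hat P=J^{1/2}PJ^{1/2}$ equals
$$(I-UU^T)J(I-UU^T)+UU^T\qquad\text{and}\qquad J+(I-J)UM^{-1}U^T(I-J),$$
where $M=U^T(I-J)U\succ0$. In both cases $\hat PU=U$, $\hat P\preceq I$, and $u^T\hat Pu\ge u^TJu$ whenever $U^Tu=0$.

Split such a vector into its first block $u_0$ and the remainder $u'$. Then $\frac14\|G^{1/2}u_0\|\le\|u'\|$, so $\|u\|^2\le17\|u'\|^2/\mu$ and
$$u^TJu\ge\tfrac14\|u'\|^2\ge\frac\mu{68}\|u\|^2.$$
Thus the eigenvalues of $PJ$ lie in $[1/\kappa,1]$.

*The simulation.* The free data do not depend on $(G,h)$. Every vector held by the method has the form $\sum_{j=0}^{D+1}J^jBc_j$, with coefficients $c_j\in\mathbb R^{m+1}$ determined by the previous answers. By (4.3), each scalar product can be obtained from one measurement.

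Write the output $\hat x$ in this form, and return the vector $c$ made of the first $m$ entries of the coefficient with $j=0$. The first block of $J^{1/2}x_*$ is $\frac14G^{-1/2}h$, and its other blocks are $O(\tau^{1/4})$. By (2.3), $\|\hat x\|_J=O(1)$.

The block of $\hat x$ belonging to $\theta_i$ is $\Omega_i^{1/2}\sum_j\theta_i^jc_j$. Since $L\ge D+2$, interpolation shows that the first $m$ entries of each $c_j$ are $O(1)$ and the last is $O(\tau^{-1/4})$. The first block of $J^{1/2}\hat x$ is therefore $\frac14G^{1/2}c+O(\tau^{3/4})$. Now (2.3) gives
$$\|c-G^{-1}h\|_G\le\varepsilon\|G^{-1}h\|_G+O(\tau^{1/4}),$$
and (4.1) follows for a small $\tau$ independent of $(G,h)$. ∎

**Remark 1.** These problems meet the most favorable conditions of [1]. The secant pairs are exact, $\lambda_{\max}(P_0J)<1$, and all SR1 denominators are positive because $M\succ0$. The condition number of $P_0J$ is very large, as it must be to defeat a method with many Jacobian products.

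### 4.2. Dependence on the condition number and the tolerance

In this subsection $h$ is a fixed unit vector, so a measurement has the form $\operatorname{tr}(AG)$ with $A$ symmetric.

As in [14], an adversary builds a tridiagonal matrix while the algorithm runs. In the classical argument each new basis vector is orthogonal to all previous queries. That is impossible here, since there are far more than $m$ of them. We will instead add to each new link a small correction that hides it from the previous measurements.

Fix $\delta,p>0$, a subspace $\mathcal X\subset\mathbb R^m$ and a set of measurements. Call a unit vector $v\in\mathcal X$ *free in $\mathcal X$* if there are a subspace $\mathcal W$ of codimension at most $p$ in $\mathcal X$ and a linear map $K$ on $\mathcal W$ such that, for all $w\in\mathcal W$:

- $K(w)$ is a symmetric matrix with range in $\mathcal X$;
- all the measurements vanish on $K(w)$;
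- $\|K(w)-wv^T-vw^T\|_F\le\delta\|w\|$.

**Lemma 4.2.** *If there are $q\le\delta^2p^2/4$ measurements, then $\mathcal X$ has a subspace $\mathcal L$ of codimension at most $p$ whose unit vectors are all free in $\mathcal X$.*

*Proof.* Compress the measurement matrices to $\mathcal X$, and let $\{A_i\}$ be a Frobenius-orthonormal basis of their span. The matrix $\sum A_i^2$ has trace at most $q$, so at most $p$ of its eigenvalues exceed $q/p$. Let $\mathcal L$ be spanned by its other eigenvectors in $\mathcal X$. For a unit $v\in\mathcal L$ and $w\in\mathcal X$, put
$$K(w)=wv^T+vw^T-2\sum_i(w^TA_iv)A_i.$$
This matrix has range in $\mathcal X$ and is orthogonal to every $A_i$, so the measurements vanish on it. The squared norm of the correction is $4\sum_i(w^TA_iv)^2$. As a quadratic form in $w$, this has trace $4\sum_i\|A_iv\|^2\le4q/p\le\delta^2p$. Hence at most $p$ of its eigenvalues exceed $\delta^2$, and the other eigenvectors span a suitable $\mathcal W$. ∎

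**Theorem 4.3.** *Let $0<\eta\le\frac12$, $t_1>0$ and $\sigma=1/\cosh t_1$. Let $k$ be an integer with $1\le k\le10^{-6}\eta^4m$. For every algorithm with at most $k\lfloor(1-\eta)m\rfloor$ measurements there is a matrix $G$ with*
$$(1-\eta)(1-\sigma)I\preceq G\preceq(1+\eta)(1+\sigma)I$$
*on which the output satisfies*
$$\|c-G^{-1}h\|_G\ge\frac{\|G^{-1}h\|_G}{\sqrt2\,\cosh(kt_1)}.$$

*Proof.* Set $\ell=\lfloor(1-\eta)m\rfloor$, $\gamma=\eta/20$, $\delta=\gamma/6$ and $p=\eta m/4$. Since $km\le\delta^2p^2/4$, Lemma 4.2 applies throughout.

*Step 1: the invariants.* We construct orthonormal vectors $v_0=h,v_1,\dots,v_{2k-1}$ and symmetric matrices
$$G_j=I+\sum_{i<j}K_i,\qquad K_i=-\rho_i(v_{i+1}v_i^T+v_iv_{i+1}^T)+E_i.$$
Let $H_j=E_{j-2}+E_{j-4}+\cdots$, with $H_0=H_1=0$. Let $\mathcal H_j$ be spanned by the eigenvectors of $H_j$ whose eigenvalues exceed $\gamma$ in modulus. We maintain
$$\|E_i\|_F\le\gamma,\qquad\operatorname{tr}(E_iH_i)=0,\qquad E_i\mathcal H_i=\{0\}.\tag{4.4}$$
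Avoiding the directions that are already large is a device familiar from discrepancy theory [9].

The first two conditions give $\|H_j\|_F^2\le k\gamma^2$, hence $\dim\mathcal H_j\le k$. By the third, $H_{i+2}=H_i+E_i$ agrees with $H_i$ on $\mathcal H_i$ and has norm at most $2\gamma$ on the invariant complement. By induction $\|H_j\|\le2\gamma$. Therefore
$$E^{(j)}=\sum_{i<j}E_i=H_j+H_{j+1}\qquad\text{satisfies}\qquad\|E^{(j)}\|\le4\gamma.$$

Let $\Pi_j$ be the orthogonal projector onto $\{v_0,\dots,v_j\}^\perp$, and define
$$z_j=v_j-(I+\Pi_jE^{(j)}\Pi_j)^{-1}\Pi_jE^{(j)}v_j,\qquad a_j=z_j^TG_jz_j.$$
Then $z_j-v_j$ is orthogonal to $v_0,\dots,v_j$, and $\Pi_jG_jz_j=0$. It follows that $a_j=v_j^TG_jz_j=1+v_j^TE^{(j)}z_j$, so
$$\|z_j-v_j\|\le5\gamma,\qquad|a_j-1|\le5\gamma.\tag{4.5}$$

Finally, let
$$\mathcal X_j=(\mathcal H_j+\operatorname{span}\{z_0,\dots,z_{j-1}\})^\perp,$$
which has codimension at most $3k$. The space $\mathcal X_{j+1}$ is known before $K_j$ is chosen, which is the reason for separating even and odd indices in $H_j$. Our last invariant is that $v_j$ is free in $\mathcal X_j$ for the measurements answered before stage $j$. This holds for $j=0$, when there are none.

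*Step 2: stage $j$, for $0\le j\le2k-2$.* If $j<k$, answer the next $\ell$ measurements using $G_j$. From stage $k-1$ onwards the output $c$ is then known.

Let $\mathcal W$ and $K$ come from the freeness of $v_j$. Let $\mathcal L\subset\mathcal X_{j+1}$ be given by Lemma 4.2 for all measurements answered so far. For $w\in\mathcal W$ put
$$u=K(w)z_j,\qquad E(w)=K(w)-uv_j^T-v_ju^T.$$
Impose the following homogeneous linear conditions on $w$:

1. the measurements of stage $j$ vanish on $K(w)$;
2. $w^Tz_j=0$ and $\operatorname{tr}(E(w)H_j)=0$;
3. $u\in\mathcal L$ and $u\perp v_0,\dots,v_j$;
4. $u\perp c$, if $j\ge k-1$.

There are at most $\ell+p+5k+3$ conditions, while $\dim\mathcal W\ge m-3k-p$. Since $8k+3<\eta m/2$, a nonzero solution exists.

From $v_j^Tz_j=1$, $w^Tz_j=0$ and $\|z_j\|\le2$ we get $\|u-w\|\le2\delta\|w\|$, and then $\|E(w)\|_F\le5\delta\|w\|$. Scale $w$ so that $\|u\|=1$. Then $\|E(w)\|_F\le5\delta/(1-2\delta)\le\gamma$. Set
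$$v_{j+1}=u,\qquad K_j=-\rho_jK(w),\qquad E_j=-\rho_jE(w).$$
The range of $E_j$ lies in $\mathcal X_j$, so (4.4) holds for every $\rho_j\in[0,1]$. Also, $v_{j+1}\in\mathcal L$ is free in $\mathcal X_{j+1}$.

It remains to choose $\rho_j$. Put $\sigma_0=\sigma/\sqrt2$ and $\sigma_j=\sigma/2$ for $j\ge1$. The number $a_{j+1}$ depends continuously on $\rho_j\in[0,1]$, and by (4.5) the value $\sigma_j\sqrt{a_ja_{j+1}}$ stays in $(0,1)$. By the intermediate value theorem we can take
$$\rho_j=\sigma_j\sqrt{a_ja_{j+1}}.\tag{4.6}$$

All measurements of stages $0,\dots,j$ vanish on $K_j$. Hence $G=G_{2k-1}$ is consistent with every answer, and $c$ is the output on $G$.

*Step 3: the eigenvalues of $G$.* Let $V=[v_0,\dots,v_{2k-1}]$ and $Z=[z_0,\dots,z_{2k-1}]$. For $i>j$, both $v_i$ and the range of $K_i$ lie in $\mathcal X_i$, which is orthogonal to $z_j$. Thus $V^TZ=I$ and
$$Gz_j=G_jz_j-\rho_jv_{j+1},$$
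with the last term absent for $j=2k-1$. Since $G_jz_j\in\operatorname{span}\{v_0,\dots,v_j\}$, we have $GZ=V\mathcal T$ with $\mathcal T$ upper Hessenberg.

The matrix $\mathcal T=Z^TGZ$ is symmetric, so it is tridiagonal, with diagonal entries $a_j$ and off-diagonal entries $-\rho_j$. By (4.6),
$$\mathcal T=\Lambda^{1/2}(I-\sigma\mathcal J)\Lambda^{1/2},\qquad\Lambda=\operatorname{diag}(a_j).$$
Here $\mathcal J$ has zero diagonal and off-diagonal entries $1/\sqrt2,1/2,\dots,1/2$. It is the Jacobi matrix of the Chebyshev polynomials, so $\|\mathcal J\|<1$.

With $\Pi=\Pi_{2k-1}$ and $E=E^{(2k-1)}$, the identity $\Pi GZ=0$ reads $(I+\Pi E\Pi)(Z-V)=-\Pi EV$. Hence $\|Z-V\|\le5\gamma$. Any vector can be written as $y=Zg+y'$, with $g=V^Ty$ and $V^Ty'=0$, and then
$$y^TGy=g^T\mathcal Tg+y'^T(I+E)y'.\tag{4.7}$$
If $\|g\|^2+\|y'\|^2=1$, this quantity lies between $(1-5\gamma)(1-\sigma)$ and $(1+5\gamma)(1+\sigma)$, while $|\,\|y\|-1|\le5\gamma$. Since $5\gamma=\eta/4\le1/8$,
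$$\frac{1-5\gamma}{(1+5\gamma)^2}\ge1-\eta,\qquad\frac{1+5\gamma}{(1-5\gamma)^2}\le1+\eta.$$
This proves the bounds on $G$.

*Step 4: the error.* We have $G^{-1}h=Z\mathcal T^{-1}e_1$. Let $f_i$ be the $(1,1)$ entry of the inverse of the leading $i\times i$ block of $\mathcal T$, so that $\|G^{-1}h\|_G^2=f_{2k}$. By condition 4, the last $k$ entries of $V^Tc$ vanish. Using (4.7) and minimizing over the first $k$ entries gives
$$\|c-G^{-1}h\|_G^2\ge f_{2k}-f_k.$$
The leading $i\times i$ block of $(\cosh t_1)I-\mathcal J$ has determinant $2^{1-i}\cosh(it_1)$, and its $(1,1)$ minor is $2^{1-i}\sinh(it_1)/\sinh t_1$. Since $a_0=1$, we obtain $f_i=\coth(t_1)\tanh(it_1)$. Therefore
$$1-\frac{f_k}{f_{2k}}=1-\frac{\tanh(kt_1)}{\tanh(2kt_1)}=\frac1{2\cosh^2(kt_1)}.\qquad∎$$

**Remark 2.** A product by $G$ consists of $m$ measurements. On the interval $[1-\sigma,1+\sigma]$, Conjugate Gradients therefore attains relative error at most $1/\cosh(kt_1)$ with $km$ measurements. When $k/m\to0$, Theorem 4.3 matches this up to factors $1+o(1)$ in the count and in the condition number, and a factor $\sqrt2$ in the error.

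*Proof of Theorem 2.1(b).* Take the algorithm of Lemma 4.1 with $\mu=68/\kappa$. When $\|h\|=1$, its relative error is at most $2\varepsilon\le1/2$.

First, $\nu\ge m$. Otherwise, answer all measurements as for $(I,0)$. There is a unit $h$ such that $(I,h)$ and $(I,-h)$ both give these answers, and the error on one of them is at least 1.

Next put $\kappa_1=\kappa/204>2$ and $t_1=2\operatorname{artanh}(\kappa_1^{-1/2})$. Then $t_1\le4/\sqrt{\kappa_1}\le29t$, because $t\ge2/\sqrt\kappa$. For $\eta=1/2$, the endpoints of the interval in Theorem 4.3 have ratio $3\kappa_1=1/\mu$. After rescaling $G$ by a constant, the theorem thus applies to $\mathcal D_\mu$.

Let $c_1=10^{-6}/16$ and $k=\lfloor c_1\min\{m,N\}\rfloor$. If $k=0$, then $\nu\ge m>c_1m\min\{m,N\}$. Suppose that $k\ge1$ and $\nu\le k\lfloor m/2\rfloor$. Theorem 4.3 gives $2\varepsilon\ge e^{-kt_1}/\sqrt2$, whence
$$29kt\ge\log\frac1{2\sqrt2\,\varepsilon}\ge\frac16\log\frac2\varepsilon\ge\frac{Nt}{12}.$$
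Here we used $\varepsilon\le1/4$, $t\le1$ and $N\le1+t^{-1}\log(2/\varepsilon)$. This contradicts $k\le c_1N$. Hence $\nu>k\lfloor m/2\rfloor$, and the claim holds with $c_0=c_1/6$. ∎

### 4.3. The exact count for small tolerances

Identify $(G,h)$ with the matrix $\Gamma=[\,G\ \ {-h}\,]$. These matrices form a space $\mathcal E$ of dimension $m(m+3)/2$. Let $\mathcal O$ be the interior of $\mathcal D_{1/2}$, and let $\bar x(\Gamma)$ be $G^{-1}h$ with an entry 1 appended, so that $\Gamma\bar x=0$. The solution is constant along a segment through $\Gamma$ in the direction $H\in\mathcal E$ exactly when $H\bar x(\Gamma)=0$.

For $\Gamma\in\mathcal O$ and a subspace $\mathcal A\subset\mathcal E$, define
$$\mathcal N(\Gamma,\mathcal A)=\{H\in\mathcal A:\ H\bar x=0\text{ on }(\Gamma+\mathcal A)\cap\mathcal O\}.$$
If $\mathcal A$ is the space of unmeasured directions, these are the ones that no longer affect the solution. The next lemma says that a measurement can always be answered without creating any.

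**Lemma 4.4.** *Suppose $\mathcal N(\Gamma,\mathcal A)=\{0\}$ and $\dim\mathcal A\ge2$. For every hyperplane $\mathcal A'$ of $\mathcal A$ there is $\Gamma'\in(\Gamma+\mathcal A)\cap\mathcal O$ with $\mathcal N(\Gamma',\mathcal A')=\{0\}$.*

*Proof.* Choose $K\in\mathcal A\setminus\mathcal A'$ and a small open ball $\mathcal B\subset\mathcal A'$ about zero. For small $|s|$, analyticity shows that $\mathcal N_s=\mathcal N(\Gamma+sK,\mathcal A')$ is the kernel of the quadratic form
$$H\mapsto\int_{\mathcal B}\|H\bar x(\Gamma+sK+E)\|^2\,dE,\qquad H\in\mathcal A'.$$
This form is smooth in $s$. On some open interval its rank is constant, so $\mathcal N_s$ has a smooth basis there.

Let $H(s)$ be an element of this basis and $H_\circ$ its symmetric left block. Differentiating $H(s)\bar x(\Gamma+sK+E)=0$ in $s$ gives
$$\dot H\bar x=H_\circ G^{-1}K\bar x$$
at every point $[\,G\ \ {-h}\,]=\Gamma+sK+E$ with $E\in\mathcal B$. For fixed $s$, replacing $E$ by $E+\tau H(s)$ leaves $\bar x$ unchanged. Hence
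$$\dot H\bar x=H_\circ(G+\tau H_\circ)^{-1}K\bar x$$
for small $\tau$, and so identically as rational functions of $\tau$. Diagonalizing $G^{-1/2}H_\circ G^{-1/2}$ shows that the right-hand side tends to zero as $\tau\to\infty$. Thus $\dot H(s)\in\mathcal N_s$.

It follows that $\mathcal N_s$ is constant on the interval. Its elements annihilate $\bar x$ on a relatively open subset of $\Gamma+\mathcal A$. By analyticity they belong to $\mathcal N(\Gamma,\mathcal A)=\{0\}$. ∎

**Theorem 4.5.** *For each $m$ there is $\delta_m>0$ such that every algorithm with fewer than $m(m+3)/2$ measurements has $\|c-G^{-1}h\|\ge\delta_m$ at some point of $\mathcal O$.*

*Proof.* If $\dim\mathcal A=1$, let $\Delta(\Gamma,\mathcal A)$ be the diameter of the set of solutions on $(\Gamma+\mathcal A)\cap\mathcal O$. In higher dimensions let
$$\Delta(\Gamma,\mathcal A)=\inf_{\mathcal A'}\ \sup_{\Gamma'\in(\Gamma+\mathcal A)\cap\mathcal O}\Delta(\Gamma',\mathcal A'),$$
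where $\mathcal A'$ runs over the hyperplanes of $\mathcal A$.

By induction, $\Delta$ is lower semicontinuous in $(\Gamma,\mathcal A)$. Indeed, write $\Gamma'=\Gamma+\Pi_{\mathcal A}E$, with $E\in\mathcal E$ and $\Pi_{\mathcal A}$ the orthogonal projector onto $\mathcal A$. Since $\mathcal O$ is open, the diameter and the supremum are lower semicontinuous in all their arguments. The pairs $\mathcal A'\subset\mathcal A$ of given dimensions form a compact set, so the infimum is attained and is lower semicontinuous.

Lemma 4.4 and a second induction now show that $\Delta>0$ whenever $\mathcal N=\{0\}$. The solutions on $\mathcal O$ fill an open subset of $\mathbb R^m$, so $\mathcal N(\Gamma,\mathcal E)=\{0\}$. Thus $\Delta_0=\Delta(\Gamma,\mathcal E)>0$.

We may assume that the algorithm makes exactly $\dim\mathcal E-1$ independent measurements. By the definition of $\Delta$, they can be answered so that $\Delta$ stays above $\Delta_0/2$. At the end, two consistent inputs have solutions more than $\Delta_0/2$ apart. We take $\delta_m=\Delta_0/4$. ∎

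*Proof of the equality in Theorem 2.1(c).* For $\kappa\ge500$, Lemma 4.1 applies with $\mu=1/2$. It gives an algorithm with $\nu$ measurements and Euclidean error at most $\sqrt2(1+\sqrt2)\varepsilon<4\varepsilon$. If $\varepsilon\le\delta_m/4$, Theorem 4.5 forces $\nu\ge m(m+3)/2$. ∎

## 5. Conclusions

For deterministic vector methods, with $\kappa\ge500$ and $\varepsilon\le1/4$, the worst-case cost of exploiting $m$ secant pairs is $\Theta(m\min\{m,N\})$ scalar products. The compact formulas of [1] attain this order on short solves. On long solves it is attained by smoothing the stored vectors once and applying the correction only every $d$ steps. At sufficiently small tolerances the exact minimum is $m(m+3)/2$, which is the cost of assembling one Galerkin system of order $m$.

The results concern exact arithmetic and known spectral bounds. The constant $c_0$ is small and $\varepsilon_m$ is not explicit. Theorem 3.2 preserves the classical error bound, but it need not preserve the faster convergence that PCG shows on particular spectra. We have not tested the smoothed preconditioner numerically, and the lower bounds remain open for randomized methods.
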